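# The Number of Columns Needed to Exclude Non-optimal Local Minima in Least-squares Approximation of an Improper Correlation Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric matrix $R$ with $p$ positive eigenvalues is approximated in the least-squares sense by $AA'$, where $A$ has $m$ columns and given positive definite diagonal blocks of $R$ are preserved. It is shown that every local minimum is global when $m\ge p+1$, and that every point satisfying the second-order necessary conditions is a global minimum when $m\ge p+2$. For such a point $m\ge p$ suffices if no single block of rows can be improved. The thresholds do not depend on the order of $R$ or on the block sizes, and none of them can be lowered in general. For the problem of Knol and ten Berge, in which all blocks but one have order one, every row-wise minimum is shown to have rank at most $p$. A safeguarded version of their algorithm converges to the global minimum from every start when $m\ge p+1$. For the same problem, with unit diagonal and elements in $[-1,1]$, an error bound valid for every $m$ is given for row-wise minima that satisfy the second-order conditions.

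Key words: nearest correlation matrix, fixed diagonal blocks, Burer–Monteiro factorization, local minima, inertia.

---

A correlation matrix assembled from incomplete data, or from separately estimated coefficients, often has negative eigenvalues. It then has to be repaired before further analysis, preferably without altering the parts that are considered reliable.

Let the symmetric $n\times n$ matrix $R$ be partitioned into blocks $R_{ij}$ $(i,j=1,\dots,s)$, where $R_{ii}$ has order $d_i$. We write $Y\ge0$ for non-negative definiteness, $Y>0$ for positive definiteness, and $\|\cdot\|$ for the Frobenius or Euclidean norm. **It is assumed throughout that $R_{ii}>0$ for all $i$.** The least-squares repair of $R$ minimizes

$$e(G)=\tfrac12\|G-R\|^2 \tag{1}$$

over the symmetric matrices $G$ with

$$G\ge0,\qquad G_{ii}=R_{ii}\quad(i=1,\dots,s). \tag{2}$$

This problem has a unique solution $G^*$. The number of positive eigenvalues of $R$ will be denoted by $p$.

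One approach is to work with $n\times n$ matrices and exploit convexity (Higham, 2002; Higham & Strabić, 2016; Qi & Sun, 2006).

A second approach is to write $G=AA'$, with $A$ of order $n\times m$, at the price of losing convexity. Knol and ten Berge (1987, 1989) did so for one fixed block and an otherwise fixed diagonal. From a theorem of Shapiro (1985) they derived a necessary and sufficient condition for a computed solution to equal $G^*$. The condition can be checked only after the computation, and it held in all their experiments. They also observed that the rank of $G^*$ appeared never to exceed $p$, and recommended $m=p$.

Later work on factorized problems (Burer & Monteiro, 2003) has produced further tests of a computed solution (Grubišić & Pietersz, 2007; Zhang & Wu, 2003). In particular, a rank-deficient $A$ that satisfies the second-order necessary conditions is optimal (Journée, Bach, Absil & Sepulchre, 2010; Boumal, 2015). As a guarantee in advance, however, this requires $m$ to be about $n$.

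Smaller values of $m$ are known to suffice for other objective functions. For linear functions of $G$ there are thresholds for generic data (Boumal, Voroninski & Bandeira, 2020). Wang and Xia (2026) showed that $m\ge\operatorname{rank}Q$ suffices for maximizing $\operatorname{tr}QG$ over correlation matrices when $Q\ge0$. A theorem of Criscitiello (2026) covers (1) for $m\ge2p+2$ when $R\ge0$ and the diagonal receives a finite extra weight instead of being fixed. Yan and Zhao (2026) showed that one extra dimension suffices for unconstrained fitting of exact squared distances. These results do not cover (1) under the constraints (2).

This paper determines, in terms of $p$, when the condition of Knol and ten Berge holds automatically. Theorem 1 shows that it holds at every local minimum if $m\ge p+1$, and at every point satisfying the second-order necessary conditions if $m\ge p+2$. If such a point is also optimal in each block of rows separately, then $m\ge p$ suffices. Examples show that these thresholds are the best possible for every $p$. For the problem of Knol and ten Berge, Theorem 2 gives a quantitative form of their rank observation, and Theorem 3 gives global convergence of a safeguarded algorithm with $p+1$ columns.

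## An algorithm

Partition the rows of $A$ into blocks $A_i$ in accordance with $R$. Vectors of order $n$ are partitioned in the same way. We minimize

$$f(A)=e(AA')\quad\text{on}\quad \mathcal M_m=\{A\in\mathbb R^{n\times m}:A_iA_i'=R_{ii},\ i=1,\dots,s\}. \tag{3}$$

We always take $m\ge\max d_i$. This holds whenever $m\ge p$, because $R_{ii}>0$ implies $p\ge d_i$. The set $\mathcal M_m$ is then a non-empty compact manifold, and each $A_i$ has full row rank. We write $G=AA'$, and call $A$ *optimal* if $G=G^*$. We call $A$ a *block-wise minimum* if $f$ cannot be decreased within $\mathcal M_m$ by changing a single $A_i$.

By the *Knol–ten Berge problem* we mean the case of a first block of order $n_1\ge0$, followed by $n_2=n-n_1\ge1$ blocks of order one. The last $n_2$ rows $a_k'$ of $A$ are called *free*, and the subscript $F$ refers to them collectively. Since $f$ is invariant under orthogonal transformation of the columns of $A$, the block $A_1$ may be held fixed. A *row-wise minimum* is a matrix $A$ that cannot be improved by changing one free row. For $n_1=0$ this is the same as a block-wise minimum.

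The best replacement of one free row can be computed by the method of Ten Berge and Nevels (1977), and the algorithm of Knol and ten Berge makes these replacements cyclically. Their optimality condition is $B_{FF}\ge0$, where

$$B_{FF}=G_{FF}-R_{FF}-\operatorname{Diag}(\theta_k),\qquad \theta_k=[(G-R)G]_{kk}/r_{kk}\quad(k>n_1). \tag{4}$$

In their notation this matrix is $B_{22}$.

We add a safeguard to their cycle. Put $t_0=\frac12\min_k r_{kk}^{1/2}$, and start from any $A\in\mathcal M_m$. Iteration $h=1,2,\dots$ consists of three steps.

1. Perform one cycle of row-wise minimizations.
2. Compute unit eigenvectors $z$ of $B_{FF}$ and $v$ of $A'A$, belonging to the smallest eigenvalues. Let $A(t)$ be obtained by replacing each free $a_k$ by $a_k+tz_kv$, rescaled to length $r_{kk}^{1/2}$.
3. Take as candidates the matrices $A(2^{-l}t_0)$ for $l=0,\dots,h$, and the $n_2$ matrices obtained from $A$ by optimally replacing one free row. Move to the candidate with the smallest value of $f$.

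Both devices are familiar. Eigenvector steps are used by Journée et al. (2010) and by Erdogdu, Ozdaglar, Parrilo and Vanli (2022), and selection of the best block by Chen, He, Li and Zhang (2012). The results of the next two sections imply that $m$ never has to be increased beyond $p+1$.

## Sufficient numbers of columns for a global minimum

In this section the blocks are arbitrary. A matrix $U$ is tangent to $\mathcal M_m$ at $A$ if $U_iA_i'+A_iU_i'=0$ for all $i$. The orthogonal complement of the tangent space consists of the matrices $\Sigma A$ with $\Sigma$ symmetric and block diagonal. Hence $A$ is stationary if and only if there is a symmetric block diagonal matrix $\Theta$, with blocks $\Theta_i$, such that

$$BA=0,\qquad\text{where}\quad B=G-R-\Theta. \tag{5}$$

The matrix $\Theta$ is unique, and $B_{ii}=-\Theta_i$.

Let $A$ be stationary and let $\tilde G$ satisfy (2). Since $\operatorname{tr}\Theta(\tilde G-G)=0$ and $BG=0$, we have

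$$e(\tilde G)-e(G)=\operatorname{tr}B\tilde G+\tfrac12\|\tilde G-G\|^2. \tag{6}$$

For $A+\Delta\in\mathcal M_m$ this becomes

$$f(A+\Delta)-f(A)=\operatorname{tr}\Delta'B\Delta+\tfrac12\|A\Delta'+\Delta A'+\Delta\Delta'\|^2. \tag{7}$$

Along a smooth curve in $\mathcal M_m$ leaving $A$ with velocity $U$, the function value is therefore $f(A)+t^2q(U)+o(t^2)$, where

$$q(U)=\operatorname{tr}U'BU+\tfrac12\|AU'+UA'\|^2. \tag{8}$$

A stationary $A$ is called a *second-order point* if $q(U)\ge0$ for every tangent $U$. Every local minimum is a second-order point.

Let $\nu(B)$ be the number of negative eigenvalues of $B$. The first lemma collects known arguments. Part (i) is the condition of Knol and ten Berge, and (ii) is due to Journée et al. (2010); for blocks see Boumal (2015). Eigenvalue counts like (iii) occur in Higham (2002) and in Wang and Xia (2026).

**Lemma 1.** Let $A$ be stationary.

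(i) $A$ is optimal if and only if $B\ge0$.

(ii) If $A$ is a second-order point of rank less than $m$, then $B\ge0$.

(iii) If $\Theta\le0$, then $\operatorname{rank}A+\nu(B)\le p$.

*Proof.* For (ii), let $Av=0$ with $\|v\|=1$. For every $z$ the matrix $zv'$ is tangent, and $q(zv')=z'Bz$.

Sufficiency in (i) follows from (6). For necessity, append a zero column to an optimal $A$, which leaves $B$ unchanged, and apply (ii).

For (iii), note that $GB=0$, so $G-B$ has $\operatorname{rank}A+\nu(B)$ positive eigenvalues. The claim follows from $G-B=R+\Theta\le R$. ∎

At an optimal point $\Theta_i=-B_{ii}\le0$, and hence $\operatorname{rank}G^*\le p$. When only a unit diagonal is fixed, this bound is contained in Higham (2002).

By Lemma 1, a second-order point with $m\ge p$ and $\Theta\le0$ is optimal. Indeed, either (ii) applies, or $\operatorname{rank}A=m$ and (iii) gives $\nu(B)=0$. The difficulty is that the multipliers at a non-optimal point need not have this sign. We shall show that a positive eigenvalue of $\Theta$ forces $R$ to have many positive eigenvalues.

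Let $\theta$ be the largest eigenvalue of $\Theta$, and define

$$K=A'A-\theta I_m,\qquad D=\theta I_n-\Theta\ge0.$$

Then (5) can be written as

$$RA=AK+DA. \tag{9}$$

Block $i$ will be called *active* if the diagonal block $D_i$ of $D$ is singular. At least one block is active.

**Lemma 2.** Let $A$ be stationary. If the vector $y$ vanishes outside block $i$ and $y'DAv=0$, then

$$(y+Av)'R(y+Av)=\|A'y+Kv\|^2+\theta\,v'Kv+(Av)'D(Av). \tag{10}$$

If $\Delta$ vanishes outside block $i$ and $A+\Delta\in\mathcal M_m$, then

$$f(A+\Delta)-f(A)=\operatorname{tr}\Delta_iK\Delta_i'+\operatorname{tr}\Delta_i'D_i\Delta_i-\|\Delta_iA_i'\|^2. \tag{11}$$

If $\Delta$ vanishes outside block $i$ and is tangent, the right-hand side of (11) equals $q(\Delta)$.

*Proof.* From $R_{ii}=A_iA_i'$ we get $y'Ry=\|A'y\|^2$. From (9) we get $y'RAv=y'AKv$ and

$$v'A'RAv=v'(K+\theta I)Kv+(Av)'D(Av).$$

Together these give (10).

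In (7), and likewise in (8), the matrix inside the norm has only the blocks $\Delta_iA_j'$ $(j\ne i)$ and their transposes. Half its squared norm is thus $\operatorname{tr}\Delta_iA'A\Delta_i'-\|\Delta_iA_i'\|^2$. Adding $\operatorname{tr}\Delta'B\Delta=-\operatorname{tr}\Delta_i'\Theta_i\Delta_i$ proves the other two assertions. ∎

The cases in which (10) vanishes require separate attention. For this purpose define the subspaces

$$Z=\{v:Kv=0,\ DAv=0\},\qquad Z_i=\{v\in Z:A_iv=0\}.$$

**Lemma 3.** Let $A$ be a second-order point with $\theta>0$. Then $A$ has rank $m$, and every active block $i$ satisfies

$$m-p\le\dim Z_i\le1. \tag{12}$$

*Proof.* The matrix $B_{ii}$ has the eigenvalue $-\theta<0$, so $A$ has rank $m$ by Lemma 1(ii). Choose a unit vector $u$ that vanishes outside block $i$ and satisfies $Du=0$. Put $b=Bu$ and $w=A'u$. Then $b_i=-\theta u_i$ and $w\ne0$.

Let $N$ be the null space of $A_i$. For $v\in N$ the matrix $uv'$ is tangent, and $q(uv')=v'Kv$ by Lemma 2. Hence $v'Kv\ge0$ on $N$.

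If $v\in N$ and $v'Kv=0$, then $U=uv'$ minimizes $q$ over the tangent space. The matrix $BU+(AU'+UA')A$, which is half the gradient of $q$, is then orthogonal to that space. This means that

$$bv'+(Av)w'+uv'A'A=\Sigma A \tag{13}$$

for a symmetric block diagonal matrix $\Sigma$ depending on $v$.

*The lower bound.* Let $V$ consist of the vectors $y+Av$, where $y$ vanishes outside block $i$ and $v\in N$. Since $Av$ vanishes on block $i$ and $A$ has rank $m$, the dimension of $V$ is $d_i+(m-d_i)=m$. Identity (10) applies on $V$, and its three terms are non-negative.

The eigenvectors of $R$ with non-positive eigenvalues span a space of dimension $n-p$. It meets $V$ in a space $V_0$ of dimension at least $m-p$. Every $\xi=y+Av$ in $V_0$ satisfies $\xi'R\xi=0$. As $\xi$ is a combination of these eigenvectors, it follows that $R\xi=0$. By (10),

$$Kv=-A'y,\qquad v'Kv=0,\qquad DAv=0.$$

Thus (13) holds. Its block $i$ reads $u_i(Kv)'=\Sigma_iA_i$, that is, $-u_iy_i'A_i=\Sigma_iA_i$. Since $A_i$ has full row rank, $u_iy_i'$ is symmetric. Hence $y$ is a multiple of $u$, and $Dy=0$. Now (9) and its transpose give

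$$0=A'R\xi=KA'y+A'AKv=(K-A'A)A'y=-\theta A'y.$$

Consequently $y=0$ and $Kv=0$. So $V_0\subseteq AZ_i$, which proves the lower bound.

*The upper bound.* We first show that $\dim A_jZ\le1$ for every block $j$. Let $v_1,v_2\in Z$, and put $c_1=A_jv_1$ and $c_2=A_jv_2$. The matrix $U$ with $U_j=A_j(v_1v_2'-v_2v_1')$ and all other blocks zero is tangent. It satisfies $U_jK=0$ and $D_jU_j=0$. By Lemma 2,

$$0\le q(U)=-\|c_1c_2'-c_2c_1'\|^2,$$

so $c_1$ and $c_2$ are linearly dependent.

Suppose that $\dim Z_i\ge2$. Choose a non-zero $v_1\in Z_i$ and a block $j\ne i$ with $c=A_jv_1\ne0$. As $\dim A_jZ\le1$, there is a non-zero $v_0\in Z_i$ with $A_jv_0=0$.

Block $j$ of (13) for $v_0$ reads $b_jv_0'=\Sigma_jA_j$. Postmultiplication by $v_0$ gives $b_j=0$. Block $j$ of (13) for $v_1$ therefore reads

$$cw'=\tilde\Sigma_jA_j,$$

with $\tilde\Sigma_j$ symmetric. Postmultiplication by $v_1$ gives $\tilde\Sigma_jc=0$, because $w'v_1=u_i'A_iv_1=0$. Premultiplication by $c'$ then gives $\|c\|^2w'=0$, a contradiction. ∎

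At a block-wise minimum we can also use reflections. Let $v$ be a unit vector and $x=Av$. Replacing $A_j$ by $A_j(I-2vv')$ amounts to $\Delta_j=-2x_jv'$. If $A$ is stationary and block $j$ cannot be improved, (11) yields

$$\|x_j\|^2\,v'Kv+x_j'D_jx_j\ge\|x_j\|^4. \tag{14}$$

**Lemma 4.** A block-wise minimum with $\theta>0$ satisfies $m\le p-1$.

*Proof.* A block-wise minimum is stationary, because $\mathcal M_m$ is a product over the blocks. Choose an active block $i$ and a non-zero $u_i$ with $D_iu_i=0$. Let $L$ be the space of all $v$ for which $A_iv$ is a multiple of $u_i$. Its dimension is $m-d_i+1$.

For a unit vector $v\in L$ with $A_iv\ne0$, inequality (14) with $j=i$ gives $v'Kv>0$. By continuity, $v'Kv\ge0$ on all of $L$.

The pairs $(y,v)$, with $y$ vanishing outside block $i$ and $v\in L$, form a space of dimension $m+1$. They satisfy $y'DAv=0$. Hence (10) applies, with three non-negative terms.

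Suppose that (10) is zero for a pair with $v\ne0$, scaled so that $\|v\|=1$. Then $v'Kv=0$ and $DAv=0$. Applying (14) to every block gives $Av=0$, whence $v'Kv=-\theta<0$. This is a contradiction. So (10) can vanish only if $v=0$, and then $A'y=0$ gives $y=0$.

Thus $(y,v)\mapsto y+Av$ is injective and $R$ is positive definite on its range. Hence $p\ge m+1$. ∎

The main result can now be stated.

**Theorem 1.** Let $R$ be symmetric, with positive definite diagonal blocks and $p$ positive eigenvalues. Let $A\in\mathcal M_m$ be a second-order point. Then $B\ge0$ and $AA'=G^*$ in each of the following cases:

(a) $m\ge p+2$;

(b) $m=p+1$, and either $A$ is a local minimum or $\operatorname{rank}R\ge n-1$;

(c) $m\ge p$, and $A$ is a block-wise minimum.

Moreover, for $m\ge p$ every block-wise minimum, whether or not it is a second-order point, satisfies $\operatorname{rank}A+\nu(B)\le p$. It is therefore optimal if its rank is $p$.

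*Proof.* By Lemma 1 it suffices to exclude $\theta>0$. Lemma 3 does so in case (a). Lemma 4 does so in case (c) and for the final assertion.

Let $m=p+1$, and suppose that $\theta>0$. By (12), $\dim Z_i=1$ for every active block $i$. Take a non-zero $v$ in one such $Z_i$, and a block $j$ with $A_jv\ne0$. Since $D_jA_jv=0$, block $j$ is active as well. Hence there is a unit vector $v_0\in Z$ with $A_jv_0=0$. Orthonormalizing $v$ against $v_0$ gives a unit vector $v_1\in Z$ with $v_1'v_0=0$ and $c=A_jv_1\ne0$.

By (9), the linearly independent vectors $Av_0$ and $Av_1$ lie in the null space of $R$. So $\operatorname{rank}R\le n-2$.

Next, rotate block $j$ alone through an angle $t$ in the plane of $v_1$ and $v_0$. This stays within $\mathcal M_m$ and corresponds to

$$\Delta_j=c\,[(\cos t-1)v_1+(\sin t)v_0]'.$$

We have $\Delta_jK=0$ and $D_j\Delta_j=0$. By (11),

$$f(A+\Delta)-f(A)=-(1-\cos t)^2\|c\|^4,$$

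so $A$ is not a local minimum. Both alternatives in (b) are thus contradicted. ∎

## The rank and accuracy of row-wise solutions

We return to the Knol–ten Berge problem, now for arbitrary $m$.

A row-wise minimum is stationary on $\mathcal M_m$. To see this, write a tangent matrix as $A\Omega+U$, with $\Omega$ skew-symmetric and $U_1=0$. This is possible because the orthogonal group acts transitively on the admissible $A_1$. The derivative of $f$ vanishes along $A\Omega$ by invariance, and along $U$ by row-wise optimality.

At a stationary point, the multipliers of the free rows are the $\theta_k$ in (4), and $B_{FF}$ is the corresponding submatrix of $B$. Every vector of order $n$ is the sum of a vector $Av$ and a vector vanishing on the first block. As $BA=0$, the conditions $B\ge0$ and $B_{FF}\ge0$ are equivalent.

At a row-wise minimum, (14) gives the usual optimality condition for least squares on a sphere,

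$$v'(A'A-\theta_kI)v\ge(a_k'v)^2\qquad(k>n_1). \tag{15}$$

This follows directly when $a_k'v\ne0$, and by continuity for all $v$.

Let $S=R_{FF}-R_{F1}R_{11}^{-1}R_{1F}$, with $S=R$ if $n_1=0$. Since $R$ is congruent to $R_{11}\oplus S$, the matrix $S$ has $p-n_1$ positive eigenvalues. Let $\mu_1\ge\mu_2\ge\cdots$ be these eigenvalues, followed by zeroes. Let $\lambda_1\ge\dots\ge\lambda_m$ be the eigenvalues of $A'A$.

**Theorem 2.** Let $A\in\mathcal M_m$ be a row-wise minimum of the Knol–ten Berge problem, and let $1\le j\le m-n_1$.

(a) We have

$$\lambda_{n_1+j}+\dots+\lambda_m\le n_2\,\mu_j. \tag{16}$$

In particular, every row-wise minimum, optimal or not, has rank at most $p$.

(b) Suppose in addition that $A$ is a second-order point, and that $R$ has unit diagonal and elements in $[-1,1]$. Then

$$\max\{\,e(G)-e(G^*),\ \|G-G^*\|^2\,\}\le\frac{80\,n\,n_2\,\mu_j}{m-n_1-j+1}. \tag{17}$$

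*Proof.* Put $\ell=m-n_1-j+1$ and $H=A'A$. At most $j-1$ eigenvalues of $S$ exceed $\mu_j$. We can therefore choose an $m\times\ell$ matrix $V$ with $V'V=I$ and $A_1V=0$, such that the columns of $A_FV$ are orthogonal to the corresponding eigenvectors.

Let $X=AV$ have rows $\xi_k'$, and put $\tau=\|X\|^2=\operatorname{tr}V'HV$. Then $\tau$ is at least the sum of the $\ell$ smallest eigenvalues of $H$, which is the left-hand side of (16). Also, $\operatorname{tr}X_F'SX_F\le\mu_j\tau$.

Define $Y$ by $Y_1=-R_{11}^{-1}R_{1F}X_F$ and $Y_F=0$. From $RA=AH-\Theta A$, $Y'RY=Y'GY$ and $Y'\Theta X=0$ we obtain

$$\operatorname{tr}X_F'SX_F=\operatorname{tr}(Y+X)'R(Y+X)=\|A'Y+HV\|^2-\sum_{k>n_1}\theta_k\|\xi_k\|^2.$$

Since $V'A'Y=X'Y=0$ and $V'HV=X'X$,

$$\|A'Y+HV\|^2\ge\|V'HV\|^2=\sum_{k>n_1}\xi_k'V'HV\xi_k.$$

Apply (15) with $v=V\xi_k$, for which $a_k'v=\|\xi_k\|^2$. This gives

$$\mu_j\tau\ge\sum_{k>n_1}(V\xi_k)'(H-\theta_kI)(V\xi_k)\ge\sum_{k>n_1}\|\xi_k\|^4\ge\tau^2/n_2,$$

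and (16) follows. If $m>p$, the choice $j=p-n_1+1$ gives $\lambda_{p+1}=0$. This proves (a).

For (b) we use test directions of the kind employed for linear objectives by Bandeira, Boumal and Voroninski (2016) and by Mei, Misiakiewicz, Montanari and Oliveira (2017).

Let $\hat A$ be $A$ with $n$ zero columns appended. Choose $A^*$ of the same order, with $A^*A^{*\prime}=G^*$ and $A_1^*=\hat A_1$. Put $C=(A^*-\hat A)(A^*-\hat A)'$. Then $\operatorname{tr}BC=\operatorname{tr}BG^*$ and $|c_{kl}|\le4$, and the first $n_1$ rows and columns of $C$ vanish.

Let $v$ be a unit eigenvector of $H$ for $\lambda_m$, and let $x=Av$ have elements $x_k$. For each column $z$ of $A^*-\hat A$, the matrix with rows $z_k(v-x_ka_k)'$ is tangent at $A$. Summing $q\ge0$ over these columns yields

$$
\begin{aligned}
0\le{}&\sum_{k,l}b_{kl}c_{kl}\,(1-x_k^2-x_l^2+g_{kl}x_kx_l)\\
&+\tfrac12\sum_{k,l}\sum_z\big[z_k(x_l-g_{kl}x_k)+z_l(x_k-g_{kl}x_l)\big]^2.
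\end{aligned}\tag{18}
$$

For a free index $k$ we have $|b_{kl}|\le2$ when $l\ne k$, and $|b_{kk}|\le2n$ by (4). Hence $\sum_l|b_{kl}|\le4n$. Since

$$|x_k^2+x_l^2-g_{kl}x_kx_l|\le\tfrac32(x_k^2+x_l^2),$$

the first sum in (18) is at most $\operatorname{tr}BG^*+48n\|x\|^2$. The second term is at most

$$\sum_{k,l}2(c_{kk}+c_{ll})(x_k^2+x_l^2)\le32n\|x\|^2.$$

As $\|x\|^2=\lambda_m\le n_2\mu_j/\ell$ by (16), we conclude that $-\operatorname{tr}BG^*\le80nn_2\mu_j/\ell$.

Finally, apply (6) first at an optimal factor, where Lemma 1(i) holds, and then at $A$. This gives

$$\tfrac12\|G-G^*\|^2\le e(G)-e(G^*)=-\operatorname{tr}BG^*-\tfrac12\|G-G^*\|^2,$$

which proves (17). ∎

Thus small positive eigenvalues may be ignored in choosing $m$, at a cost controlled by (17). The bound cannot be improved in general by more than a constant factor. For $R=I$, $n_1=0$ and $j=1$ it equals $80n^2/m$, while every $A\in\mathcal M_m$ has $\|G-G^*\|^2\ge n^2/m-n$.

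**Theorem 3.** In the Knol–ten Berge problem, let $m\ge p+1$, or let $n_1=0$ and $m\ge p$. Then the matrices $AA'$ generated by the safeguarded algorithm converge to $G^*$ from every start in $\mathcal M_m$, however ties are broken.

*Proof.* The values of $f$ do not increase, so they have a limit $\bar f$. Every candidate in Step 3 has a value of at least $\bar f$.

Take a subsequence along which the triples $(A,z,v)$ of Step 2 converge to $(\bar A,\bar z,\bar v)$. Then $f(\bar A)=\bar f$. By continuity, $\bar A$ is a row-wise minimum, and $\bar z$ and $\bar v$ are unit eigenvectors for the smallest eigenvalues of $\bar B_{FF}$ and $\bar A'\bar A$. Likewise,

$$f(\bar A(2^{-l}t_0))\ge f(\bar A)\qquad(l=0,1,2,\dots). \tag{19}$$

Suppose first that $\bar A$ has rank less than $m$. Then $\bar A\bar v=0$, and the curve $\bar A(t)$ has initial velocity $U$ with $U_1=0$ and $U_F=\bar z\bar v'$. From (19) we get $q(U)=\bar z'\bar B_{FF}\bar z\ge0$. So $\bar B_{FF}\ge0$, and $\bar A$ is optimal.

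If $\bar A$ has rank $m$, then $m\le p$ by Theorem 2(a). By hypothesis, $n_1=0$ and $m=p$. Hence $\bar A$ is a block-wise minimum of rank $p$, and it is optimal by Theorem 1.

In both cases $\bar f=e(G^*)$. Convergence of the whole sequence follows from $\frac12\|G-G^*\|^2\le e(G)-e(G^*)$. ∎

## Numerical examples

Two exact examples show that the thresholds of Theorem 1 cannot be lowered for any $p\ge1$. All blocks have order one unless stated otherwise. Let $J_r$ be the $r\times r$ matrix of ones. Let $E$ be the direct sum of $p-1$ columns of nine ones, so that $E'E=9I$.

Given a stationary point $A^0$ for the target $J_r$, with associated $B^0$ and $q^0$, put

$$R=J_r\oplus EE',\qquad A=A^0\oplus E.$$

Then $R$ is a correlation matrix of rank $p$, so $G^*=R$. In particular, no matrix with fewer than $p$ columns is optimal, and the threshold in Theorem 1(c) is the best possible.

The matrix $A$ is stationary, with $B=B^0\oplus0$. Write a tangent matrix as

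$$U=\begin{bmatrix}U^0&A^0T+X\\ Y&W\end{bmatrix},\qquad X'A^0=0.$$

Here $U^0$ is tangent at $A^0$. Substitution in (8) gives

$$q(U)=q^0(U^0)+\operatorname{tr}X'(B^0+9I)X+\|A^0(Y'+TE')\|^2+\tfrac12\|EW'+WE'\|^2. \tag{20}$$

*A non-optimal second-order point with $m=p+1$.* Let $r=3$, and let the rows of $A^0$ be unit vectors in the plane at mutual angles of $120^\circ$. Such centered tight frames also give degenerate points for linear objectives (Rakoto Endor & Waldspurger, 2024).

Here $\Theta^0=\frac32I$ and $B^0=-\frac32J_3$, so $B^0+9I>0$. In terms of the directions $\phi_k$ of the rows, the objective is $\sum_{k<l}(1-\cos(\phi_k-\phi_l))^2$. The second derivative of $(1-\cos\phi)^2$ vanishes at $\phi=\pm2\pi/3$, so $q^0$ vanishes on the tangent space.

By (20), $A$ is a second-order point, although $f(A)=27/4$ and $e(G^*)=0$. Hence $p+2$ cannot be replaced by $p+1$ in Theorem 1(a).

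*A non-optimal local minimum with $m=p$.* Let $r=4$ and $A^0=(-1,1,1,1)'$. Then $f(A)=12$, $\Theta^0=\operatorname{Diag}(6,2,2,2)$, and

$$x'B^0x=-2\sum_{k=2}^4(x_1+x_k)^2.$$

The eigenvalues of $B^0$ are $0,-2,-2,-8$, and tangency forces $U^0=0$. By (20), $q(U)\ge0$, with equality only if $AU'+UA'=0$. When $A'U$ is symmetric,

$$\|AU'+UA'\|^2=2\|AU'\|^2+2\|A'U\|^2.$$

So $q(U)>0$ for every non-zero tangent $U$ with $A'U$ symmetric.

It follows that $G$ is a strict local minimum of $e$ among correlation matrices of rank at most $p$. Otherwise there would be such matrices $G_h\to G$ with $G_h\ne G$ and $e(G_h)\le e(G)$. Let $A_h$ be an $n\times p$ factor of $G_h$ nearest to $A$. Then $A_h\to A$ and $A'A_h$ is symmetric. A limit point $U$ of $(A_h-A)/\|A_h-A\|$ is a non-zero tangent matrix with $A'U$ symmetric, and (7) gives $q(U)\le0$, a contradiction. Hence $p+1$ cannot be replaced by $p$ in Theorem 1(b).

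Since $A'A=\operatorname{Diag}(4,9,\dots,9)$, we also have

$$A'A-a_ka_k'-\theta_kI>0\qquad(k\ne1). \tag{21}$$

By (11), each row other than the first is therefore the unique best choice given the remaining rows.

*An improper version with a fixed block.* In the last example let $p\ge2$, and write $R=QQ'$ with $Q$ of order $n\times p$. Mark the first variable in each of the $p$ groups. Move the unmarked rows of $Q$ slightly on the unit sphere, obtaining a matrix $\tilde Q$ with no two rows parallel. For sufficiently small $\varepsilon>0$,

$$\tilde R=(1+\varepsilon)\tilde Q\tilde Q'-\varepsilon I$$

has unit diagonal, off-diagonal elements in $(-1,1)$, and exactly $p$ positive and $n-p$ negative eigenvalues.

Take the first $n_1$ marked variables as the fixed block, where $0\le n_1\le p$. This block equals $I_{n_1}$ in each of $R$, $\tilde R$ and $G$. So $R$ and $G$ are feasible, and the feasible set does not depend on the perturbation.

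Because the local minimum at $G$ is strict, a sufficiently small perturbation leaves a local minimum arbitrarily close to $A$. Its value is close to $12$, whereas the optimal value is close to $0$. The inequalities (21) persist by continuity. If $n_1\ge1$, the first row is not free, so this point is also a row-wise minimum.

Thus, for every $p\ge2$ and $1\le n_1\le p$, the algorithm of Knol and ten Berge with $m=p$ can stop at a non-optimal local minimum for an improper correlation matrix.

## Discussion

The choice $m=p$ recommended by Knol and ten Berge is justified by Theorems 1(c) and 3 when all rows are updated. When rows are held fixed, one more column is sufficient, and in general necessary, to exclude non-optimal local minima. The cases $n_1=0$ and $n_1=1$ differ in this respect, although they define the same convex problem.

Two extensions require no new argument. If some blocks $R_{ii}\ge0$ are singular, Shapiro's reduction, reported by Knol and ten Berge (1987), applies. Let $P$ be block diagonal, with blocks that are orthonormal bases of the column spaces of the $R_{ii}$. Every feasible $A$ has the form $P\tilde A$, and $f(A)$ differs from $\frac12\|\tilde A\tilde A'-P'RP\|^2$ by a constant. Theorem 1 applies to $P'RP$, which has at most $p$ positive eigenvalues.

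If $G\ge\delta I$ is required and all $R_{ii}>\delta I$, one may write $G=\delta I+AA'$ and replace $R$ by $R-\delta I$. Then $p$ becomes the number of eigenvalues of $R$ exceeding $\delta$.

The thresholds are sharp as guarantees over all $R$, but fewer columns may suffice for a particular matrix. The saving relative to $m=n$ is small when $p$ is close to $n$. Finally, Theorem 3 concerns the safeguarded algorithm. It gives no rate of convergence, and it makes no assertion about the unmodified cycle.
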